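# Optimal local convergence rates of memoryless min-max algorithms to differential equilibria on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a memoryless min-max algorithm can converge to a differential Stackelberg equilibrium on a Riemannian manifold. An update may use $k$ gradients or Hessian-vector products, combined with arbitrary real coefficients chosen separately for the two players. For every $k\ge2$ and all conditioning parameters, we find the best worst-case spectral gap up to a universal constant. As $k$ grows, this gap is quadratic in $k$, then linear, then quadratic again. The lower bound needs only games with three variables, and it extends to algorithms that invert each player's Hessian exactly.

At $k=2$ the optimum is attained by the $\tau$-SGA algorithm of Zhang (2025), which we analyze without any asymptotic approximation. For larger $k$ it is attained by $\tau$-SGA or its asymptotic variant with periodic learning rates. We also construct a differential Nash equilibrium at which no fixed nonzero adjustment weight makes $\tau$-SGA stable for every $\tau$.

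## 1 Introduction

Consider a zero-sum game on two Riemannian manifolds,
$$\min_{x\in\mathcal M_1}\max_{y\in\mathcal M_2} f(x,y).$$
When $f$ is neither convex nor concave, a standard target is a differential Stackelberg equilibrium (DSE), of which a differential Nash equilibrium (DNE) is a special case (Fiez et al., 2020). If an algorithm iterates a fixed update rule, its local rate is the spectral radius $\rho$ of the Jacobian of that rule. We call $1-\rho$ its *gap*.

Let $\kappa_x$ and $\kappa_y$ be the condition numbers of the two players. Li et al. (2022) showed that gradient descent-ascent with a learning rate ratio $\tau$ ($\tau$-GDA) reaches a gap of order $1/(\kappa_x\kappa_y)$ at a DSE. Zhang (2025) extended this result to manifolds and introduced $\tau$-SGA, a two-timescale form of the symplectic gradient adjustment of Balduzzi et al. (2018). That work analyzes an approximation of $\tau$-SGA for large $\tau$. Its bound is better at some equilibria, but is still of order $1/(\kappa_x\kappa_y)$ in the worst case. We ask how much can be gained by $\tau$-SGA itself, or by any other correction of the gradient.

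Table 1 lists the closest results. The study of stationary algorithms through polynomials and spectral radii comes from Arjevani et al. (2016). Azizian et al. (2020a) and Ibrahim et al. (2020) carried it over to games. The degree-dependent bound of Azizian et al. (2020a) treats polynomials in one matrix, so it does not cover different learning rates for the players. This freedom is needed at a DSE, and it helps even in convex-concave problems (Shugart & Altschuler, 2025). Bounds for algorithms with unlimited memory are of order $\sqrt{\kappa_x\kappa_y}$ and cannot detect the cost of having no memory. The lower bounds of Li et al. (2022), Lee et al. (2024) and, in a stochastic setting, Ha (2026) concern particular algorithms.

**Table 1.** Related results. SC-SC means strongly convex and strongly concave.

| Reference | Class of problem | Algorithms | Result |
|---|---|---|---|
| Azizian et al. (2020a) | strongly monotone, condition number $\kappa$ | degree $k$, same coefficients for both players | gap $O(k^3/\kappa)$ |
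| Ibrahim et al. (2020); Zhang et al. (2022) | SC-SC, high dimension | linear span, with memory | cost $\Omega(\sqrt{\kappa_x\kappa_y})$ |
| Li et al. (2022) | DSE | GDA and extra-gradient, prescribed learning rates | gap $\Theta(1/(\kappa_x\kappa_y))$ |
| Lee et al. (2024) | SC-SC | GDA, any constant learning rates | gap $\Theta(1/(\kappa_x\kappa_y))$ |
| Zhang (2025) | DSE on manifolds | $\tau$-GDA, Asymptotic $\tau$-SGA | gap $\Omega(1/(\kappa_x\kappa_y))$ |
| This work | DSE and DNE on manifolds | all algorithms of order $k$ | optimal gap for every $k\ge2$ |

Section 2 defines the equilibria and the algorithms, and presents the hard games. Section 3.1 states the lower bound, and Sections 3.2 and 3.3 show that it is attained. Section 4 converts the rates into computational costs. Our contributions are:

- We prove a lower bound on the local rate of every algorithm that uses $k$ derivative evaluations per update. It is sharp up to a universal constant for all $k\ge2$, with no logarithmic loss. We also find the optimal rate when each player may invert its own Hessian.
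- We analyze the exact $\tau$-SGA at a DSE, a problem left open by Zhang (2025). Its worst-case gap can exceed that of $\tau$-GDA by an arbitrarily large factor. No algorithm of bounded order improves on it by more than a constant.
- Zhang (2025) asks whether some non-trivial range of the adjustment weight makes $\tau$-SGA converge to a DNE for every $\tau$. We show by an example that in general there is none.

## 2 Differential equilibria and memoryless algorithms

### 2.1 Classes of differential Stackelberg equilibria

Let $f\in C^2$ have a critical point $p^*=(x^*,y^*)$. At this point write $A=-\mathrm{Hess}_yf$, $B=\mathrm{grad}^2_{yx}f$ and $C=\mathrm{Hess}_xf$. We view these operators as matrices in orthonormal bases of the tangent spaces, and set
$$S=C+BA^{-1}B^\top,\qquad G=\begin{pmatrix}C&B\\-B^\top&A\end{pmatrix},\qquad K=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$
The point $p^*$ is a DSE if $A\succ0$ and $S\succ0$. It is a DNE if $A\succ0$ and $C\succ0$.

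**Definition 2.1.** Fix $0<\mu_x,\mu_y\le L$ and $0\le\ell\le L$. A DSE, or its triple $(A,B,C)$, is *admissible* if
$$\|A\|,\|B\|,\|C\|\le L,\qquad A\succeq\mu_yI,\qquad S\succeq\mu_xI,\qquad C\succeq-\ell I.$$
We write $\kappa_x=L/\mu_x$, $\kappa_y=L/\mu_y$ and $\nu=\max(\ell,\mu_x)$.

The parameter $\ell$ measures how far the DSE may be from a DNE. At $\ell=L$ the last condition is void, and we recover the setting of Li et al. (2022) and Zhang (2025).

Every admissible triple of the right size occurs at any point of any $\mathcal M_1\times\mathcal M_2$. It suffices to take the corresponding quadratic function in normal coordinates and multiply it by a cutoff.

### 2.2 Algorithms of order $k$

An algorithm assigns to $f$ an update rule $\mathbf T$, which is defined near $p^*$, fixes $p^*$, and has a derivative $\mathbf{DT}^*$ there. It iterates $p(t+1)=\mathbf T(p(t))$.

If $\rho(\mathbf{DT}^*)<r<1$, the Ostrowski theorem gives a constant $M$ such that
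$$\mathrm{dist}(p(t),p^*)\le Mr^t\,\mathrm{dist}(p(0),p^*)$$
for all $t$ and all $p(0)$ near $p^*$ (Ortega & Rheinboldt, 1970, Section 10.1.3; Zhang, 2025, Theorem 3.1). Conversely, if this estimate holds, letting $p(0)\to p^*$ gives $\|(\mathbf{DT}^*)^t\|\le Mr^t$, and hence $\rho(\mathbf{DT}^*)\le r$. The local rate is therefore exactly $\rho(\mathbf{DT}^*)$.

**Definition 2.2.** An algorithm has *order $k$* if, at every admissible DSE,
$$\mathbf{DT}^*=I-PG,$$
where $P$ is a fixed finite sum of products $F_0GF_1G\cdots GF_j$ with $j\le k-1$ and $F_i=\mathrm{diag}(a_iI,b_iI)$. The real numbers $a_i,b_i$ may depend on $k,L,\ell,\mu_x,\mu_y$ and the manifolds, but not on $f$.

The algorithm has *Newton order $k$* if the same holds with $F_i=\mathrm{diag}(a_i(C),b_i(A))$, where $a_i$ and $b_i$ are fixed continuous real functions on $[-\ell,L]$ and $[\mu_y,L]$.

An update has order $k$ if it makes $k$ gradient or Hessian-vector evaluations and combines them with fixed coefficients for each player (Appendix A). In particular:

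- $\tau$-GDA has order 1.
- $\tau$-SGA, extra-gradient, alternating GDA, consensus optimization and Hamiltonian gradient descent have order 2.
- One period of a learning rate schedule has finite order, even if it contains negative steps. So does one cycle of a momentum method restarted at fixed intervals.

Follow-the-ridge (Wang et al., 2020) and the Stackelberg gradient method (Fiez et al., 2020) have Newton order 2.

Let $\Gamma_k$ be the best worst-case gap,
$$\Gamma_k=\sup_{\text{algorithms of order }k}\ \ \inf_{\text{admissible DSE}}\ \big(1-\rho(\mathbf{DT}^*)\big).$$
Define $\Gamma_k^{\rm N}\ge\Gamma_k$ in the same way for Newton order $k$.

### 2.3 Examples

The lower bound uses two families of games. In both, $A=\mu_y$ is a scalar.

**Example 1.** Take $C=\pm c$ and $B=\sqrt{\mu_ycz}$, where $\mu_x\le c\le L$, and also $c\le\ell$ for the minus sign. Then $S=c(z\pm1)$. The game is admissible for $2\le z\le L^2/(\mu_yc)$.

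**Example 2.** Take $2\mu_x\le c\le\ell$, $z_1,z_2\ge0$, and
$$C=\begin{pmatrix}-c&0\\0&c\end{pmatrix},\qquad B=\sqrt{\mu_yc}\begin{pmatrix}\sqrt{z_1}\\ \sqrt{z_2}\end{pmatrix}.$$

**Proposition 2.1.** *In Example 2, $\det G=\mu_yc^2(z_1-z_2-1)$. With $\sigma=\mu_x/c\le1/2$, the game is admissible if $z_1\ge(1+4\sigma)(1+z_2)$ and $z_1+z_2\le L^2/(\mu_yc)$.*

*Proof.* The first claim follows from $\det G=\det A\det S$. The matrix $(S-\mu_xI)/c$ has a positive second diagonal entry, and its determinant is $(1-\sigma)z_1-(1+\sigma)(1-\sigma+z_2)$. This is nonnegative because $(1-\sigma)(1+4\sigma)\ge1+\sigma$. The last hypothesis says that $\|B\|\le L$. ∎

## 3 Optimal local convergence to differential equilibria

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants. The rates involve three quantities:
$$X_k=\frac{k^2\mu_x\mu_y}{L\max(\nu,\mu_y)},\qquad Y_k=\frac{k\mu_x}{L}\sqrt{\frac{\mu_y}{\nu}},\qquad Z_k=\frac{k^2\mu_x\mu_y}{L^2}.$$

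### 3.1 A lower bound for all algorithms of order $k$

**Theorem 3.1.** *Assume $\dim\mathcal M_1\ge2$ and $\dim\mathcal M_2\ge1$. For every $k\ge1$ and all $L,\ell,\mu_x,\mu_y$,*
$$\Gamma_k\lesssim\min\{1,\ X_k,\ Y_k+Z_k\},\qquad \Gamma^{\rm N}_k\lesssim\min\{1,\ Y_k+Z_k\}.$$

The proof is in Appendix B. At $\ell=L$, it shows that every algorithm of order $k$ has
$$\rho(\mathbf{DT}^*)\ge1-O\Big(\frac{k^2}{\kappa_x\kappa_y}\Big)$$
at some admissible DSE. On this class, no correction of bounded order improves the worst-case gap of $\tau$-GDA by more than a constant.

The difficulty is that $P$ need not commute with $G$, so the eigenvalues of $PG$ are not a function of those of $G$. We work instead with the coefficients of the characteristic polynomial of $PG$ in Example 2. They are polynomials in $(z_1,z_2)$, and stability bounds them on a large set. For weak coupling they are therefore almost determined by their values on the two axes, where the game splits into smaller games.

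Moreover, $\det(PG)$ must vanish on the line $z_1=1+z_2$, which is the boundary of the DSE region. We show that the next coefficient cannot be correspondingly small near this line, and this forces a small eigenvalue. The curvature $c$ is chosen according to the algorithm.

### 3.2 Symplectic gradient adjustment ($\tau$-SGA)

**The algorithm.** Write $\delta=\mathrm{grad}_xf$ and $\eta=\mathrm{grad}_yf$, and let $\tilde B$ be the cross-gradient at the current point. The $\tau$-SGA update of Zhang (2025) applies a retraction to
$$\xi_1=-\gamma(\delta+\omega\tau\tilde B\eta),\qquad \xi_2=\gamma(\tau\eta-\omega\tilde B^\top\delta),\qquad \omega=\mu\,\frac{\tau+1}{2},$$
where $\mu$ is the adjustment weight. Its Jacobian is
$$\mathbf{DT}^*=I-\gamma\,(I-\omega K)\,\mathrm{diag}(I,\tau I)\,G.\tag{1}$$
*Asymptotic $\tau$-SGA* keeps only the first correction. It uses $\xi_1=-\gamma(\delta+\theta\tilde B\eta)$ and $\xi_2=\gamma\tau\eta$.

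**Local convergence to DSE.**

**Theorem 3.2.** *Let $\tau\ge32\nu/\mu_y$, $\omega=1/(64L)$ and $\gamma=1/(2000L\max(1,\tau))$. At every admissible DSE, in any dimension, $\tau$-SGA converges locally with rate at most*
$$1-\frac{\mu_x}{12000\,L\max(1,\tau)}.$$

The proof is in Appendix C. The ratio $\tau$ need not be large, and it may be less than one. With $\tau=32\nu/\mu_y$, the gap is of order
$$X_1=\frac1{\kappa_x\kappa_y}\cdot\frac{L}{\max(\ell,\mu_x,\mu_y)}.$$
The worst-case gap of $\tau$-GDA is of order $1/(\kappa_x\kappa_y)$ even at a DNE (Lee et al., 2024, Theorem 3.3). The second factor is therefore the gain from the adjustment. By Theorem 3.1, an algorithm of order $k$ gains at most a further factor $O(k^2)$.

**Local convergence to DNE.** In Theorem 3.2 the weight $\mu$ decreases like $1/\tau$. Some dependence on $\tau$ is unavoidable.

**Proposition 3.1.** *There is a DNE with $\dim\mathcal M_1=\dim\mathcal M_2=2$ with the following property. For every $\mu\ne0$ and all sufficiently large $\tau$, $\tau$-SGA has $\rho(\mathbf{DT}^*)>1$ for every $\gamma>0$.*

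The example is in Appendix E.

### 3.3 Periodic learning rates

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, for every $k\ge2$,*
$$\boxed{\ \Gamma_k\asymp\min\{1,\ X_k,\ Y_k+Z_k\},\qquad \Gamma^{\rm N}_k\asymp\min\{1,\ Y_k+Z_k\}.\ }$$

The proof is in Appendix D. The first rate is attained by the better of two explicit algorithms. Both use $s_j=\sin^2\frac{j\pi}{2n+1}$ for $1\le j\le n$.

- **Schedule I.** Use $\tau$-SGA with $\tau=32\nu/\mu_y$ and $\omega=1/(64L)$. Let $n=\min\{\lfloor k/2\rfloor,\lfloor\max(\tau,1/\tau)^{1/2}\rfloor\}$. Cycle $\lfloor k/(2n)\rfloor$ times through $\gamma_j=1/(16000L\max(1,\tau)s_j)$.
- **Schedule II.** Use Asymptotic $\tau$-SGA with $\tau=L/\mu_y$ and $\theta=1/\mu_y$. Let $n=\lfloor k/2\rfloor$, and go once through $\gamma_j=\mu_y/(6L^2s_j)$.

Both schedules need only retractions, and no parallel transport.

Chebyshev learning rates go back to Young (1953), and the polynomials used here are the fourth-kind smoothers of Lottes (2023). Reshaping the spectrum of a game before accelerating is an idea of Azizian et al. (2020b). The value of $\theta$ in Schedule II is in general outside the range $\theta\le1/\lambda_{\max}(A)$ studied by Zhang (2025). Its $x$-update descends $f+\frac\theta2\|\eta\|^2$, a penalty of the kind used by Ma et al. (2026).

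## 4 Application to computational cost

With the best algorithm of order $k$, reducing the error by a constant factor asymptotically takes about $k/\Gamma_k$ derivative evaluations. Table 2 gives this cost when $\nu\ge\mu_y$.

**Table 2.** Optimal gap and cost for $k\ge2$, up to universal constants.

| Range of $k$ | Gap $\Gamma_k$ | Cost $k/\Gamma_k$ | Attained by |
|---|---|---|---|
| $k\le\sqrt{\nu/\mu_y}$ | $X_k$ | $\kappa_x\nu/(k\mu_y)$ | Schedule I |
| $\sqrt{\nu/\mu_y}\le k\le L/\sqrt{\nu\mu_y}$ | $Y_k$ | $\kappa_x\sqrt{\nu/\mu_y}$ | Schedule I |
| $L/\sqrt{\nu\mu_y}\le k\le\sqrt{\kappa_x\kappa_y}$ | $Z_k$ | $\kappa_x\kappa_y/k$ | Schedule II |

**A plateau.** In the middle range, a longer update brings no gain. For instance, let $\kappa_x=\kappa_y=\kappa$ and $\ell=L/\sqrt\kappa$. The cost is $\kappa^2$ for $\tau$-GDA and $\kappa^{3/2}$ for $\tau$-SGA. The optimal cost falls to $\kappa^{5/4}$ at $k=\kappa^{1/4}$ and stays there until $k=\kappa^{3/4}$. It then falls again, and reaches $\kappa$ at $k=\kappa$.

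**DNE versus DSE.** If $\ell\le\mu_x$, the cost $\sqrt{\kappa_x\kappa_y}$ is already reached at $k\asymp\max(\kappa_x/\kappa_y,\kappa_y/\kappa_x)^{1/2}$. This is a constant for balanced players. If instead $\ell/\mu_x\to\infty$, the same cost requires $k\gtrsim\sqrt{\kappa_x\kappa_y}$. A momentum method with fixed coefficients cannot then keep this cost if it is restarted much more often.

**Exact solves.** In the last two rows of Table 2, $\Gamma_k^{\rm N}\asymp\Gamma_k$. In those ranges, free inversion of each player's Hessian improves the gap by at most a constant.

## 5 Conclusion

We have found the optimal local rate of memoryless min-max algorithms at a DSE, for every number $k\ge2$ of derivative evaluations per update. Among algorithms of bounded order, $\tau$-SGA is optimal. Its advantage over $\tau$-GDA is governed by the negative curvature of the minimizing player.

The results concern deterministic algorithms and worst-case asymptotic rates, and we have not optimized the constants. They do not cover line searches, memory that is never reset, or inversion of a matrix that couples the two players. They also give no estimate of the stable region, which may shrink as $k$ grows.

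## Appendix A. Notations and linearization

In Appendices B–D we replace $f$ by $f/L$, so that $L=1$ and $\ell,\mu_x,\mu_y,\nu\le1$. We write $\lambda=\lambda_0+i\lambda_1$ for an eigenvalue and $u^{\mathsf H}$ for a conjugate transpose.

We check that Definition 2.2 covers the usual way of building an update. Suppose the update at $p$ forms tangent vectors $g_1,\dots,g_k$ and returns $\mathcal R_p(\zeta_{k+1})$. Here $\mathcal R$ is a retraction and $\zeta_j=\sum_{i<j}F_{ji}g_i$, with each $F_{ji}$ of the form $\mathrm{diag}(aI,bI)$. Each $g_j$ is of one of two kinds:

1. the gradient of $f$ at $\mathcal R_p(\zeta_j)$, transported back to $p$;
2. the product of $\zeta_j$ with some of the blocks of the Hessian at $p$.

All these vectors vanish at $p^*$. Hence the transports and Hessians enter their derivatives only through their values at $p^*$.

Let $J=\mathrm{diag}(I,-I)$, so that the Hessian at $p^*$ is $JG$. Assume inductively that each $g_i$ with $i<j$ has derivative $P_iG$, where $P_i$ has degree at most $i-1$ in $G$. A vector $g_j$ of the first kind has derivative
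$$JG\Big(I+\sum_{i<j}F_{ji}P_iG\Big)=\Big(J+JG\sum_{i<j}F_{ji}P_i\Big)G.$$
This is $P_jG$ with $P_j$ of degree at most $j-1$. The same holds for the second kind, since each block of the Hessian has the form $FGF'$. The update therefore has order $k$.

Finally, $(I-P_1G)(I-P_2G)=I-(P_1+P_2-P_1GP_2)G$. Thus orders add under composition, and so do Newton orders.

## Appendix B. Proof of Theorem 3.1

### B.1 Preliminaries

Fix an algorithm of Newton order $k$ whose gap is at least $\varepsilon>0$ at every admissible DSE. Clearly $\varepsilon\le1$. Let $N=PG$. At an admissible triple, every eigenvalue of $N$ satisfies $|1-\lambda|\le1-\varepsilon$, and so
$$\mathrm{Re}\,\lambda\ge\varepsilon,\qquad|\lambda|\le2.\tag{2}$$

The formula for $N$ makes sense in every dimension and respects direct sums. We can enlarge a small game by adding uncoupled coordinates with $C=1$ or $A=1$. Hence (2) also holds for admissible games with $1+1$ or $2+1$ variables.

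For scalar blocks and $B=0$, we have $N=\mathrm{diag}(\varphi(C),\psi(A))$, where $\varphi$ and $\psi$ are continuous real functions. Put $\psi_0=\psi(\mu_y)$. By (2),
$$\varepsilon\le\varphi\le2\ \text{ on }[\mu_x,1],\qquad\varepsilon\le\psi\le2\ \text{ on }[\mu_y,1].\tag{3}$$

In Examples 1 and 2, the entries of $N$ are polynomials of degree at most $k$ in the entries of $B$. Changing the sign of one entry of $B$ conjugates both $P$ and $N$ by a diagonal sign matrix. Consequently $\det P$ and the coefficients of the characteristic polynomial of $N$ are polynomials in $z$, or in $(z_1,z_2)$, of total degree at most $3k/2$.

**Lemma B.1 (Bernstein).** *Let $q$ be a complex polynomial of degree at most $n$, with $|q|\le M$ on the real interval $[s,s+R]$. Then $|q(z)|\le M\exp\big(2n\sqrt{|z-s|/R}\big)$ for all $z\in\mathbb C$.*

*Proof.* Bernstein's classical inequality states that a polynomial of degree at most $n$, bounded by $M$ on $[-1,1]$, is bounded by $Me^{nt}$ on the ellipse with foci $\pm1$ and semi-major axis $\cosh t$. The ellipse through $-1+2(z-s)/R$ has semi-major axis at most $1+2|z-s|/R\le\cosh\big(2\sqrt{|z-s|/R}\big)$. ∎

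**Lemma B.2.** *If the algorithm has order $k$, then $\varphi(\mu_x)\lesssim k^2\mu_x$ and $\psi_0\lesssim k^2\mu_y$.*

*Proof.* In this case $\varphi$ is a polynomial of degree at most $k$ with $\varphi(0)=0$. If $k^2\mu_x\ge1/2$, the claim follows from (3). Otherwise (3) and Lemma B.1 give $|\varphi|\le2e^4$ on the disc $|z|\le k^{-2}$. The Schwarz lemma then gives $\varphi(\mu_x)\le2e^4k^2\mu_x$. The proof for $\psi$ is the same. ∎

### B.2 Analysis of Example 1

Fix $c\in[\mu_x,1]$ and write
$$w=k^2\mu_yc,\qquad\beta=\varphi(c),\qquad\alpha=-\varphi(-c).$$
Statements involving $\alpha$ or the minus sign assume $c\le\ell$.

Let $t_\pm(z)$ be the trace of $N$ in Example 1. Since $\det G=\mu_yc(z\pm1)$, we have $\det N=(z\pm1)\Delta_\pm(z)$ for a polynomial $\Delta_\pm$.

**Lemma B.3.** *We have $\beta\psi_0\lesssim w$. If $w\le1/12$, then for $0\le z\le6$,*
$$t_+(z)=\psi_0+\beta+O(w),\qquad\Delta_+(z)=\beta\psi_0+O(w^2),$$
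$$t_-(z)=\psi_0-\alpha+O(w),\qquad\Delta_-(z)=\alpha\psi_0+O(w^2).$$

*Proof.* For $w>1/12$, the first claim follows from (3). Let $w\le1/12$. The game is admissible for $z\in[2,k^2/w]$, an interval of length at least $k^2/(2w)$. On it, the trace and determinant of $N$ are bounded by 4. By Lemma B.1, they are $O(1)$ on the disc $|z|\le1/w$.

On the boundary of this disc $|z\pm1|\ge1/(2w)$. The maximum principle therefore gives $\Delta_\pm=O(w)$ on the whole disc. By Cauchy's estimates, $t_\pm'=O(w)$ and $\Delta_\pm'=O(w^2)$ on $[0,6]$.

At $z=0$ we have $N=\mathrm{diag}(\varphi(\pm c),\psi_0)$, which gives the stated leading terms. In particular, $\beta\psi_0=\Delta_+(0)=O(w)$. ∎

### B.3 Analysis of Example 2

Let $m(c)=\min\{\varphi(c),\psi_0\}$.

**Lemma B.4.** *There is a universal constant $\Lambda$ such that, if $2\mu_x\le c\le\ell$ and $m(c)\ge\Lambda k^2\mu_yc$, then*
$$\varepsilon\le288\,\mu_x\,m(c)/c.$$

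*Proof.* Write $m=m(c)$ and $\sigma=\mu_x/c$. The hypothesis is $w\le m/\Lambda$. We take $\Lambda\ge24$, so that $w\le1/12$, and enlarge $\Lambda$ below. The constants in $O(\cdot)$ do not depend on $\Lambda$.

**Step 1: bounds on $\alpha$.** Example 1 with the minus sign and $z=2$ is admissible. By (2), $t_-(2)>0$ and $\Delta_-(2)>0$. Lemma B.3 gives $\alpha\le\psi_0+O(w)$ and $\alpha\psi_0\ge-O(w^2)$. For large $\Lambda$ it follows that
$$|\alpha|\le\tfrac32\psi_0,\qquad\alpha\psi_0\ge|\alpha|\psi_0-O(w^2).\tag{4}$$

**Step 2: the coefficients are almost additive.** In Example 2, let $e_2(z_1,z_2)$ and $e_3(z_1,z_2)$ be the second and third elementary symmetric functions of the three eigenvalues of $N$. By Proposition 2.1,
$$e_3=(z_1-z_2-1)\,\Delta(z_1,z_2)$$
for a polynomial $\Delta$.

By the same proposition, the games with $z_2=t$ and $z_1=3+3t+s$ are admissible for all $s,t\in[0,k^2/(8w)]$. For these games $|e_2|,|e_3|\le12$.

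On the polydisc $\{|z_1|\le3/w,\ |z_2|\le1/w\}$ we have $|t|\le1/w$ and $|s|\le7/w$. Applying Lemma B.1 first in $s$ and then in $t$ shows that $e_2$ and $e_3$ are $O(1)$ there.

On the torus $|z_1|=3/w$, $|z_2|=1/w$, we have $|z_1-z_2-1|\ge1/w$. Hence $\Delta=O(w)$ on the polydisc, by the maximum principle in each variable. Cauchy's estimates give $\partial_1\partial_2e_2=O(w^2)$ and $\partial_1\partial_2\Delta=O(w^3)$ on $[0,6]^2$. On this square,
$$\begin{aligned}e_2(z_1,z_2)&=e_2(z_1,0)+e_2(0,z_2)-e_2(0,0)+O(w^2),\\ \Delta(z_1,z_2)&=\Delta(z_1,0)+\Delta(0,z_2)-\Delta(0,0)+O(w^3).\end{aligned}\tag{5}$$

**Step 3: values on the axes.** When $z_2=0$, the matrix $N$ is the direct sum of the scalar $\beta$ and the matrix of Example 1 with the minus sign. When $z_1=0$, it is the direct sum of $-\alpha$ and the matrix of Example 1 with the plus sign. These are algebraic identities and do not require admissibility. They give
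$$\begin{aligned}e_2(z_1,0)&=\beta t_-(z_1)+(z_1-1)\Delta_-(z_1),&\Delta(z_1,0)&=\beta\Delta_-(z_1),\\ e_2(0,z_2)&=-\alpha t_+(z_2)+(z_2+1)\Delta_+(z_2),&\Delta(0,z_2)&=\alpha\Delta_+(z_2).\end{aligned}$$
Also $e_2(0,0)=-\alpha\beta-\alpha\psi_0+\beta\psi_0$ and $\Delta(0,0)=\alpha\beta\psi_0$.

Put $\Sigma=|\alpha|+\beta$, and note that $w\le\Sigma$. From (5) and Lemma B.3, on $[0,6]^2$,
$$\begin{aligned}e_2&=-\alpha\beta+(z_1-1)\alpha\psi_0+(z_2+1)\beta\psi_0+O(\Sigma w),\\ \Delta&=\alpha\beta\psi_0+O(\Sigma w^2).\end{aligned}\tag{6}$$

**Step 4: a slow game.** Take $z_1=2+8\sigma\le6$ and $z_2=1$. This game is admissible by Proposition 2.1, and $e_3=8\sigma\Delta$. By (4) and (6),
$$e_2=\beta(2\psi_0-\alpha)+(1+8\sigma)\alpha\psi_0+O(\Sigma w)\ \ge\ \tfrac12\Sigma\psi_0-O(\Sigma w)\ \ge\ \tfrac14\Sigma\psi_0$$
for large $\Lambda$.

Next, $|\alpha|\beta\le\Sigma\min(|\alpha|,\beta)\le2\Sigma m$ by (4), and $w^2\le m\psi_0/\Lambda^2$. So (6) gives $|\Delta|\le3m\Sigma\psi_0$ for large $\Lambda$. Therefore $e_3/e_2\le96\sigma m$.

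By (2), $e_3>0$. The ratio $e_2/e_3$ is the sum of the reciprocals of the three eigenvalues, so it is at most $3/\varepsilon$. Hence $\varepsilon\le3e_3/e_2\le288\sigma m$. ∎

### B.4 Choice of the curvature

**The case $\ell<2\mu_x$.** Here $\nu\asymp\mu_x$. By (3) and Lemma B.3 with $c=\mu_x$,
$$\varepsilon^2\le\varphi(\mu_x)\psi_0\lesssim k^2\mu_x\mu_y.$$
Thus $\varepsilon\lesssim Y_k$. If the algorithm has order $k$, Lemma B.2 also gives $\varepsilon\lesssim k^2\min(\mu_x,\mu_y)\asymp X_k$.

**The case $\ell\ge2\mu_x$.** Here $\nu=\ell$. The function $m(c)-\Lambda k^2\mu_yc$ is continuous on $[2\mu_x,\ell]$, so one of the following holds.

1. It is negative at $c=2\mu_x$. Then $\varepsilon\le m(2\mu_x)\le2\Lambda Z_k$ by (3).
2. It vanishes at some $c$. Then Lemma B.4 gives $\varepsilon\le288\Lambda Z_k$.
3. It is positive at $c=\ell$. Then Lemma B.4 gives $\varepsilon\le288\mu_xm(\ell)/\ell$.

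In every case,
$$\varepsilon\lesssim Z_k+\mu_xm(\ell)/\ell.\tag{7}$$
Lemma B.3 gives $m(\ell)^2\le\varphi(\ell)\psi_0\lesssim k^2\mu_y\ell$. Hence $\varepsilon\lesssim Z_k+Y_k$, which proves the bound on $\Gamma_k^{\rm N}$.

If the algorithm has order $k$, Lemma B.2 gives $m(\ell)\le\psi_0\lesssim k^2\mu_y$. Since $\ell\le1$, (7) yields $\varepsilon\lesssim k^2\mu_x\mu_y/\ell$. The same lemma gives $\varepsilon\lesssim k^2\mu_x$. Together these say that $\varepsilon\lesssim X_k$. ∎

## Appendix C. Proof of Theorem 3.2

Put $h=1/\max(1,\tau)$, $g=\tau h$ and $r=\min(h,g)=\min(\tau,1/\tau)$. By (1), $\mathbf{DT}^*=I-(\gamma/h)N$, where
$$N=(I-\omega K)\,\mathrm{diag}(hI,gI)\,G.$$

### C.1 Spectral analysis of $N$

**Proposition C.1.** *Let $0<\omega\le1/64$ and $\tau\ge32\nu/\mu_y$. At an admissible triple, every eigenvalue of $N$ satisfies*
$$|\lambda|\le3,\qquad\lambda_0\ge h\mu_x/3,\qquad\lambda_1^2\le27r\lambda_0/\omega.$$

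*Proof.* The first bound follows from $\|N\|\le2(1+\omega)$.

Let $(x,y)$ be an eigenvector. Since $K$ is antisymmetric, $I-\omega K$ is invertible, and we can write $x=u-\omega Bv$ and $y=v+\omega B^\top u$. The eigenvalue equation becomes
$$Cx+By=\lambda u/h,\qquad Ay-B^\top x=\lambda v/g.\tag{8}$$
Set $U=\|u\|^2$, $V=\|v\|^2$, $W=U/h+V/g>0$, and
$$b=u^{\mathsf H}Bv,\qquad R_1=\omega(Cu)^{\mathsf H}Bv,\qquad R_2=\omega(Av)^{\mathsf H}B^\top u.$$
Pairing the two equations in (8) with $u$ and $v$ gives
$$\begin{aligned}\lambda U/h&=u^{\mathsf H}Cu+\omega\|B^\top u\|^2+b-R_1,\\ \lambda V/g&=v^{\mathsf H}Av+\omega\|Bv\|^2-\bar b+R_2.\end{aligned}\tag{9}$$
Define
$$E=u^{\mathsf H}(C+2\nu I)u+v^{\mathsf H}Av+\omega\|B^\top u\|^2+\omega\|Bv\|^2.$$

Since $t^2\le t+2\nu$ on $[-\nu,1]$, we have $\|Cu\|^2\le u^{\mathsf H}(C+2\nu I)u$. Also $\|Av\|^2\le v^{\mathsf H}Av$. It follows that $|R_1|+|R_2|\le\sqrt\omega E/2\le E/16$. The real part of the sum in (9), and the imaginary part of the difference, then give
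$$|\lambda_0W-(E-2\nu U)|\le E/16,\qquad|\lambda_1|\,|U/h-V/g|\le E/16.\tag{10}$$

Let $M=\min(\|u\|,\|v\|)$, so that $M^2\le rW$. In each of $b,R_1,R_2$, we may bound the factor containing either vector by the norm of that vector, and the other factor by means of $E$. This gives $|b|\le M\sqrt{E/\omega}$ and $|R_1|,|R_2|\le M\sqrt{\omega E}$. The imaginary part of the sum in (9) yields $|\lambda_1|W\le3M\sqrt{E/\omega}$, and hence
$$\lambda_1^2W\le9rE/\omega.\tag{11}$$

The assumption on $\tau$ reads $g\mu_y\ge32h\nu$. We distinguish two cases.

**Case 1: $E\ge4\nu U$.** By (10), $\lambda_0W\ge E/3$. With (11), this proves the bound on $\lambda_1^2$. Moreover $E\ge\mu_yV\ge32h\nu V/g$, so $2E\ge4h\nu W$. Thus $\lambda_0\ge2h\nu/3\ge h\mu_x/3$.

**Case 2: $E<4\nu U$.** Then $U>0$, and $\mu_yV\le E$ gives $V/g\le U/(8h)$. By (10), $|\lambda_0|\le\frac94h\nu$ and $|\lambda_1|\le\frac27h\nu$. In particular $|\lambda|\le3h\nu$. We also have
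$$\omega\|Bv\|,\ \omega\|B^\top u\|\le\sqrt{\omega E}\le\tfrac14\sqrt\nu\,\|u\|.\tag{12}$$

By (8), $A^{-1}B^\top x=y-\lambda A^{-1}v/g$ and $Sx=\lambda(u/h-BA^{-1}v/g)$. Therefore
$$x^{\mathsf H}Sx=\lambda\Big(\frac{x^{\mathsf H}u}h-\frac{y^{\mathsf H}v}g+\frac{\bar\lambda\,v^{\mathsf H}A^{-1}v}{g^2}\Big)=\frac{\lambda U}h\,(1+\zeta),$$
where
$$\zeta=-\frac{\omega\bar b}U-\frac{hV}{gU}-\frac{\omega hb}{gU}+\frac{\bar\lambda h\,v^{\mathsf H}A^{-1}v}{g^2U}.$$
By (12) and $V/g\le U/(8h)$, the moduli of these four terms are at most
$$\frac14,\qquad\frac18,\qquad\frac14\sqrt{\frac{h\nu}{8g}}\le\frac1{64},\qquad\frac{|\lambda|}{8g\mu_y}\le\frac3{256}.$$
Hence $|\zeta|\le1/2$. So $1/(1+\zeta)$ has real part at least $2/3$ and argument at most $\pi/6$ in modulus.

By (12), $\|x\|\ge\frac34\|u\|$, and thus $x^{\mathsf H}Sx\ge\frac9{16}\mu_xU$. We conclude that $\lambda_0\ge\frac38h\mu_x$ and $|\lambda_1|\le\lambda_0$. Finally, $h\nu\le\min(h,g)=r$, so $\lambda_1^2\le h\nu\lambda_0\le r\lambda_0$. ∎

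### C.2 Local convergence rate of $\tau$-SGA

With $\omega=1/64$, Proposition C.1 gives $|\lambda|^2\le(3+1728)\lambda_0\le2000\lambda_0$. Since $\gamma/h=1/2000$,
$$|1-\lambda/2000|^2\le1-\lambda_0/2000\le1-h\mu_x/6000.$$
Taking square roots proves Theorem 3.2. ∎

## Appendix D. Proof of Theorem 3.3

By Theorem 3.1, it remains to construct algorithms with the stated gaps.

### D.1 A polynomial estimate

Let $q_n(s)=\prod_{j=1}^n(1-s/s_j)$, with $s_j$ as in Section 3.3.

**Lemma D.1.** *If $|s|\le3/4$ and $(2n+1)^2(\mathrm{Im}\,s)^2\le\mathrm{Re}\,s$, then*
$$|q_n(s)|\le\exp\big(-\tfrac16\min\{1,n^2\,\mathrm{Re}\,s\}\big).$$

*Proof.* We use the classical identity
$$q_n(\sin^2\vartheta)=\frac{\sin((2n+1)\vartheta)}{(2n+1)\sin\vartheta}.$$
Its expansion at $\vartheta=0$ gives $H:=\sum_j1/s_j=((2n+1)^2-1)/6\ge2n^2/3$.

Suppose $H\,\mathrm{Re}\,s\le1$. Then $H^2|s|^2\le\frac76H\,\mathrm{Re}\,s$, and
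$$|q_n(s)|^2=\prod_j\Big(1-\frac{2\,\mathrm{Re}\,s}{s_j}+\frac{|s|^2}{s_j^2}\Big)\le e^{-2H\,\mathrm{Re}\,s+H^2|s|^2}\le e^{-\frac56H\,\mathrm{Re}\,s}.$$
This implies the claim.

Suppose $H\,\mathrm{Re}\,s>1$, and let $\vartheta=\arcsin\sqrt s$. On the disc of radius $\sqrt3/2$ we have $|\arcsin'|\le2$, and $\arcsin$ is real at real points. Hence
$$|\mathrm{Im}\,\vartheta|\le2|\mathrm{Im}\sqrt s|\le\frac{|\mathrm{Im}\,s|}{\sqrt{\mathrm{Re}\,s}}\le\frac1{2n+1}.$$
Since $(2n+1)^2|s|\ge6H\,\mathrm{Re}\,s>6$, we get $|q_n(s)|\le\cosh(1)/\sqrt6<e^{-1/6}$. ∎

### D.2 Schedule I

Use $N,h,r$ from Appendix C. One cycle has order $2n$, and its Jacobian is $q_n(N/16000)$. We have $n^2r\le1$ and $9\cdot1728\le16000$. By Proposition C.1, Lemma D.1 therefore applies to $s=\lambda/16000$ for every eigenvalue $\lambda$ of $N$.

The composition of $\lfloor k/(2n)\rfloor\ge k/(4n)$ cycles has order $k$. Its spectral radius satisfies
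$$-\log\rho\ \gtrsim\ \frac kn\min\{1,n^2h\mu_x\}\ \ge\ \min\{1,knh\mu_x\}.$$
Now $n\asymp\min(k,r^{-1/2})$, $h\asymp\mu_y/\max(\nu,\mu_y)$, and $hr^{-1/2}=\tau^{-1/2}\asymp\sqrt{\mu_y/\nu}$. Hence
$$\Gamma_k\gtrsim\min\{1,X_k,Y_k\}.\tag{13}$$

### D.3 Schedule II

The Jacobian of this schedule is $q_n(N/6)$, where now
$$N=\begin{pmatrix}\mu_yI&-B\\0&I\end{pmatrix}G.$$
We claim that every eigenvalue of $N$ is real and lies in $[\mu_x\mu_y/3,4]$. Since $\|N\|\le4$, it suffices to consider an eigenvalue $\lambda\notin[\mu_y,\infty)$.

The eigenvalue equations are
$$(A-\lambda)y=B^\top x,\qquad\mu_yCx+(\mu_y-\lambda)By=\lambda x.$$
They force $x\ne0$, and we take $\|x\|=1$. Let $a_j\ge\mu_y$ be the eigenvalues of $A$. Let $w_j$ be the squared moduli of the coordinates of $B^\top x$ in a corresponding orthonormal eigenbasis. Eliminating $y$ gives
$$0=\mu_y\,x^{\mathsf H}Cx-\lambda+\sum_jw_j\frac{\mu_y-\lambda}{a_j-\lambda}.\tag{14}$$
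The imaginary part of the right side is $-\lambda_1\big(1+\sum_jw_j(a_j-\mu_y)/|a_j-\lambda|^2\big)$. Thus $\lambda$ is real.

If $\lambda<0$, each fraction in (14) is at least $\mu_y/a_j$. The right side is then at least $\mu_yx^{\mathsf H}Sx-\lambda>0$, a contradiction.

If $0\le\lambda<\mu_y$, each fraction is at least $(\mu_y-\lambda)/a_j$. Therefore
$$0\ge(\mu_y-\lambda)\,x^{\mathsf H}Sx+\lambda\,x^{\mathsf H}Cx-\lambda\ge\mu_x\mu_y-3\lambda.$$
This proves the claim.

Lemma D.1 with $n=\lfloor k/2\rfloor$ now gives
$$\Gamma_k\gtrsim\min\{1,Z_k\}.\tag{15}$$
Since $\min\{1,X_k,Y_k+Z_k\}\le\min\{1,X_k,Y_k\}+\min\{1,Z_k\}$, the bounds (13) and (15) prove the statement about $\Gamma_k$.

### D.4 Newton order

We apply $\tau$-SGA after a change of metric. Let $Q=\mathrm{diag}(C+2\nu I,A/32)$ and $\hat G=Q^{-1/2}GQ^{-1/2}$. The blocks of $\hat G$ satisfy
$$\hat A=32I,\qquad\|\hat C\|\le1,\qquad\|\hat B\|\le\sqrt{32/(\nu\mu_y)}.$$

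Put $t=\mu_x/(3\nu)\le1/3$. Since $S\succeq C$ and $S\succeq\mu_xI$,
$$S\succeq tC+(1-t)\mu_xI\succeq t(C+2\nu I).$$
Hence $\hat S\succeq tI$. The new triple is admissible with $\hat L=32/\sqrt{\nu\mu_y}$, $\hat\ell=1$, $\hat\mu_x=t$ and $\hat\mu_y=32$.

Theorem 3.2 applies to it with $\tau=1$, and gives a gap $\gtrsim t/\hat L\asymp Y_1$. The resulting Jacobian is similar to $I-PG$ with
$$P=\gamma\,(Q^{-1}-\omega Q^{-1}KQ^{-1}).$$
Evaluating $P$ at the current point and retracting $-P(\delta,-\eta)$ gives an algorithm of Newton order 2 with this Jacobian. Repeating it $\lfloor k/2\rfloor$ times shows that $\Gamma_k^{\rm N}\gtrsim\min\{1,Y_k\}$. Together with (15), this proves the statement about $\Gamma_k^{\rm N}$. ∎

## Appendix E. Proof of Proposition 3.1

Take
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad S=60\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad C=S-BA^{-1}B^\top.$$
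We have $\mathrm{tr}(BA^{-1}B^\top)=164/3<60=\lambda_{\min}(S)$. So $C\succ0$, and the point is a DNE.

Let $N=(I-\omega K)\,\mathrm{diag}(I,\tau I)\,G$, with $\omega=\mu(\tau+1)/2$. By (1), it suffices to show that $N$ has an eigenvalue with negative real part.

If $\mu<0$, then
$$\mathrm{tr}\,N=\mathrm{tr}\,C+\tau\,\mathrm{tr}\,A+\tfrac\mu2(\tau+1)^2\,\mathrm{tr}(BB^\top),$$
which is negative for large $\tau$.

If $\mu>0$, then as $\tau\to\infty$ we have $\omega(I-\omega K)^{-1}\to-K^{-1}$. Hence
$$\omega N^{-1}\to G^{-1}\begin{pmatrix}0&B^{-\top}\\0&0\end{pmatrix}.$$
The lower left block of $G^{-1}$ is $A^{-1}B^\top S^{-1}$. Therefore
$$\omega\,\mathrm{tr}\,N^{-1}\to\mathrm{tr}\big(A^{-1}B^\top S^{-1}B^{-\top}\big)=\frac{8-9-1/9}{540}=-\frac1{486}.$$
For large $\tau$, some eigenvalue of $N$ thus has $\mathrm{Re}(1/\lambda)<0$, and so $\mathrm{Re}\,\lambda<0$. ∎
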